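\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection.\Alph{subsection}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\Det}{\mathrm{Det}}

\title{Networks of Circular Ensembles of Type $C$:\\
A Metallic Phase at Large Contact Conductance\\
in Three and More Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cubic array of chaotic Andreev quantum dots is studied at zero energy.
Each dot scatters by an independent Haar-distributed symplectic matrix,
and neighboring dots are coupled through $N$ barriers of transparency
$\tau$. It is proved that in every dimension $d\ge3$ the array is a metal
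once $N\tau$ exceeds a constant depending only on $d$. For all $L$, the
mean conductance of a cube of side $L$ is then at least a fixed fraction
of the Drude value $2N\tau L^{d-1}/(L+1)$, and the fraction tends to one
as $N\tau\to\infty$. For $N\tau<1/(2d)$ the mean conductance decays
exponentially. For fixed large $N$, varying $\tau$ therefore drives an
Anderson transition. The proof combines the known mapping of class $C$
networks on classical trails with a new inequality for the closed trails.
\end{abstract}

\section{Introduction}

A disordered conductor in three dimensions is expected to be metallic
when its conductance on the microscopic scale is large, and insulating
when that conductance is small. Random network models \cite{cc} pose this
question in terms of scattering matrices alone. With such models in view,
Zirnbauer \cite{z} adapted the supersymmetry method to Haar-distributed
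disorder. One of the cases he treated was the circular ensemble of type
$C$, which describes a chaotic Andreev quantum dot without time-reversal
symmetry \cite{az}. A lattice of these dots models the spin transport by
quasiparticles in a disordered superconductor \cite{sfbn}.

Networks in class $C$ have a special feature, found by Gruzberg, Ludwig
and Read \cite{glr} and extended to general graphs by Beamond, Cardy and
Chalker \cite{bcc,cardy}. Their mean conductance is given exactly by a
classical model of trails that never use a link twice. Localization at
weak coupling then follows by comparison with percolation. The existence
of a metal is harder, since a trail interacts with all of its past. A
metallic phase is seen numerically in three dimensions \cite{osc}, but to
our knowledge it has not been proved; see the reviews \cite{review,zhou}.

The closest rigorous work on walks of this kind is that of Elboim and Sly
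\cite{es}, who found infinite cycles in the interchange process for
$d\ge5$, and of Elboim, Gloria and Hern\'andez \cite{egh}, who followed
the Lorentz mirror model for long but finite times in $d\ge4$. In three
dimensions an ordered phase is known for the hyperbolic $\sigma$ model
\cite{dsz}. Recent preprints treat the weakly disordered Anderson model
\cite{and1,and2}, which belongs to a different symmetry class.

Here we establish the metallic phase of the type $C$ network, at zero
energy and large contact conductance, in all dimensions $d\ge3$. We do
not follow a trail in time. We use instead the fact that, once the closed
trails are deleted, each remaining trail has the exit distribution of an
ordinary Markov chain. This leads to an exponential bound on the
probability that closed trails crowd a set of sites which is
\emph{electrically well connected} to the leads. One does not know in
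advance that any site is well connected. However, if the closed trails
form a large obstacle, then the side of the obstacle facing the leads
contains many such sites, and that is enough.

Section~\ref{sec:model} defines the network, states the theorem, and
passes to the classical trails. Section~\ref{sec:metal} introduces the
inequality for closed trails and combines it with a multiscale argument.
The counting of binary trees used there is standard in dependent
percolation; see for example \cite{sznitman}. Section~\ref{sec:summary}
contains a summary and open questions. The inequality itself is proved in
the Appendix.

\section{Network of Circular Ensembles (type $C$)}
\label{sec:model}

\subsection{Definition and result}

Put a dot on every site of $\Lambda=\{1,\dots,L\}^d$. A dot has $2d$
ports, one for each lattice direction. A port has $N$ incoming and $N$
outgoing links, and each link carries an amplitude in $\mathbb{C}^2$.
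The dot at $x$ maps its incoming to its outgoing amplitudes by a matrix
$S_x$ in the compact symplectic group $\Sp(2M)$, where $M=2dN$. The $S_x$
are independent and Haar distributed.

Two ports facing each other across a bond of $\Lambda$ are joined by $N$
barriers. The $i$th barrier receives the $i$th outgoing link of each port
and feeds the $i$th incoming link of each port. Its scattering matrix is
\[
 \begin{pmatrix}\sqrt\tau&\sqrt{1-\tau}\\-\sqrt{1-\tau}&\sqrt\tau\end{pmatrix}
 \otimes 1_2 ,\qquad 0<\tau\le1,
\]
where the diagonal entries describe transmission. We call
$\gamma=N\tau$ the contact conductance.

The ports pointing out of $\Lambda$ in the first coordinate direction are
attached, without barriers, to a left and a right lead. The other
boundary ports are closed by identifying the $i$th outgoing with the
$i$th incoming link. We work at zero energy, so propagation along a link
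gives no phase.

Let $t$ be the transmission matrix from the left to the right lead. The
Landauer conductance is $g=\Tr t^\dagger t$. We also consider a point
source. Cut an internal link $c$, making its downstream end an input and
its upstream end an output. If $t_c$ is the transmission matrix from this
input to the two leads, then
$p_c=\frac12\Tr t_c^\dagger t_c\in[0,1]$ is the probability that a wave
injected at $c$ escapes from the sample. Brackets denote the average over
the $S_x$.

\begin{theorem}
{\rm (a)} For every $d\ge3$ there is a constant $C$, depending only on
$d$, such that for all $N$, $\tau$, $L$ and all internal links $c$,
\begin{equation}\label{metal}
 \langle g\rangle\ \ge\ \bigl(1-C\gamma^{-1/6}\bigr)\,
 \frac{2\gamma L^{d-1}}{L+1},
 \qquad
 \langle p_c\rangle\ \ge\ 1-C\gamma^{-1/2}.
\end{equation}
{\rm (b)} For all $d$, $N$, $\tau$ and $L$,
\begin{equation}\label{insulator}
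 \langle g\rangle\ \le\ 2NL^{d-1}(2d\gamma)^{L-1}.
\end{equation}
\end{theorem}

The quantity $2\gamma L^{d-1}/(L+1)$ is what Kirchhoff's laws give when
every contact has conductance $2\gamma$, the factor two being due to
spin. The bounds (\ref{metal}) are uniform in $L$, so they hold in the
thermodynamic limit at fixed $N$ and $\tau$. Since $p_c\le1$, the second
of them shows that for large $\gamma$ the wave escapes in most samples.
Part (b) is the familiar percolation estimate. It is included to exhibit
both phases in one model.

\subsection{Classical trails}
\label{sec:trails}

The classical model is defined as follows. Each barrier independently
transmits in both directions with probability $\tau$, and otherwise
reflects. Each dot independently connects its incoming to its outgoing
links by a uniformly random bijection. The links then fall into
\emph{open trails}, which start and end at the leads, and closed trails,
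which we call \emph{loops}. Let $K$ be the number of trails from the left
to the right lead. Writing $\P$ and $\E$ for the classical probability
and expectation, we have
\begin{equation}\label{mapping}
 \langle g\rangle=2\,\E K,\qquad
 \langle p_c\rangle=\P(c\text{ lies on an open trail}).
\end{equation}

We derive this from the following theorem \cite{bcc,cardy}. Consider a
finite network with an independent Haar-distributed $\Sp(2)$ matrix on
every link. Suppose that each node has two incoming and two outgoing
links and scatters by a real rotation through a fixed angle $\theta$,
which may depend on the node. Then the mean of $\Tr t^\dagger t$ between
a set of inputs and a set of outputs is twice the expected number of
classical trails joining them. In the classical model each node
independently exchanges its two lines with probability $\sin^2\theta$.

To apply the theorem, replace each dot by $M$ parallel lines running
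through a sequence of such nodes. For $j=2,\dots,M$ in turn, and for
$i=j,j-1,\dots,2$, insert a node with $\sin^2\theta=(i-1)/i$ between
lines $i-1$ and $i$. Call this sequence a layer. Classically, stage $j$
moves the $j$th entry to a uniformly random position among the first $j$.
A layer therefore produces an exactly uniform permutation (cf.\
\cite{ah}), and so does any positive number $m$ of layers. Thus
(\ref{mapping}) holds when each dot is replaced by $m$ layers.

Now let $m\to\infty$. The quantum matrix of a layer has the form
$D_0R_1D_1\cdots R_sD_s$, where the $R_i$ are the rotations and the $D_i$
are Haar distributed on $\mathbf{D}=\Sp(2)^M$. Let $G$ be the closed
group generated by these matrices. It contains $\mathbf{D}$ and its
conjugates by all the products $R_1\cdots R_i$. The groups $\mathbf{D}$
and $R_i\mathbf{D}R_i^{-1}$ generate a group containing the $\Sp(4)$ of
the two lines coupled by $R_i$, because
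$\mathrm{sp}(2)\oplus\mathrm{sp}(2)$ is a maximal subalgebra of
$\mathrm{sp}(4)$. By induction on $i$, the group $G$ contains all these
copies of $\Sp(4)$, so $G=\Sp(2M)$. The proper closed normal subgroups of
$\Sp(2M)$ are finite, so no coset of one carries the law of a layer. By
the Kawada--It\^o theorem \cite{ki}, the product of $m$ layers converges
in law to Haar measure, which absorbs the remaining link matrices.

Finally, $g$ and $p_c$ are bounded functions of the $S_x$. They are
continuous wherever $\Det(1-U)\ne0$, where $U$ propagates the amplitudes
from dot to dot inside the sample. This determinant is real analytic in
the $S_x$. It does not vanish identically: for
$S_x=1_M\otimes\mathrm{diag}(e^{i\varphi},e^{-i\varphi})$ it equals
$|\Det(1-e^{i\varphi}U_0)|^2$ with a fixed real matrix $U_0$. Its zeros
therefore have Haar measure zero, and (\ref{mapping}) passes to the
limit.

\subsection{Insulating phase}

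A bond has a transmitting barrier with probability at most $\gamma$,
independently of the other bonds. A trail entering at $x$ can reach the
right lead only if a self-avoiding path of $L-1$ such bonds starts at
$x$. This has probability at most $(2d\gamma)^{L-1}$. There are
$NL^{d-1}$ entering trails, so (\ref{insulator}) follows from
(\ref{mapping}).

\section{Metallic Phase}
\label{sec:metal}

\subsection{An inequality for loops}

Fix the states of the barriers, and join each link entering a barrier to
its continuation. We call the resulting directed edges, together with the
links that meet no barrier, \emph{channels}. A bond with $n_b$
transmitting barriers carries $n_b$ channels in each direction.
Reflecting barriers and closed ports give channels from a site to itself.

This is an example of a \emph{balanced graph}: a finite directed
multigraph with a distinguished root, in which every vertex has as many
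incoming as outgoing channels. Here the root stands for the two leads.
We denote the tail and head of a channel $c$ by $c^-$ and $c^+$.

A \emph{wiring} is a choice, at every vertex except the root, of a
bijection from the incoming to the outgoing channels. We write $O$ for
the set of channels on its open trails. The \emph{Markov chain} of the
graph leaves a vertex by a uniformly chosen outgoing channel, regardless
of its past, and stops on reaching the root. For a set $H$ of channels
and a real function $f$ on the vertices, put
\[
 \cE_H(f)=\frac12\sum_{c\in H}\bigl(f(c^+)-f(c^-)\bigr)^2 .
\]

We need two facts, both proved in the Appendix. The first is a version of
the classical enumeration of Euler tours by a determinant \cite{best}.

\begin{lemma}\label{markov}
Suppose that a balanced graph has wirings without loops, and choose one
of them uniformly. Let $a$ be a channel leaving the root. Then the last
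channel of the trail starting with $a$ has the same distribution as the
last channel of the Markov chain started along $a$.
\end{lemma}

For the second, say that $H$ \emph{grounds} a set $X$ of vertices with
constant $\kappa$ if
\begin{equation}\label{ground}
 \sum_{y\in X}f(y)^2\le\kappa\,\cE_H(f)
 \qquad\text{for all $f$ vanishing at the root.}
\end{equation}
For a single vertex this means that its electrical resistance to the
root, through $H$, is at most $\kappa$. The property persists if $H$ is
enlarged or $X$ is reduced.

\begin{lemma}\label{key}
Let $X$ be a fixed set of non-root vertices of a balanced graph. Let $A$
consist of one fixed outgoing channel of each $y\in X$. For a uniformly
random wiring and every $\kappa>0$,
\begin{equation}\label{keybound}
 \P\bigl(A\cap O=\emptyset,\ \text{and $O$ grounds $X$ with constant
 $\kappa$}\bigr)\ \le\ \bigl(\kappa+\sqrt{2\kappa}\bigr)^{|X|}.
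\end{equation}
\end{lemma}

Note that the grounding condition is part of the event. No estimate of
its probability is required.

Lemma~\ref{markov} gives an exact formula for the conductance. Given the
barriers and the loops, the wiring of $O$ is uniform among its wirings
without loops. Let $v(x)$ be the probability that the Markov chain on
$O$, started at $x$, ends in the left lead. Put $v=1$ on the left lead,
and $v=0$ on the right lead and at sites without open channels. The set
$O$ is balanced at every site and at each lead separately. Hence
\[
 \cE_O(v)=\sum_{c\in O}v(c^-)\bigl(v(c^-)-v(c^+)\bigr)
 =\sum_{c\ \text{leaving the left lead}}\bigl(1-v(c^+)\bigr),
\]
where the second step uses the harmonicity of $v$. By Lemma~\ref{markov}
the last sum is the conditional mean of $K$. Thus
\begin{equation}\label{kirchhoff}
 \langle g\rangle=2\,\E\,\cE_O(v).
\end{equation}
It remains to show that deleting the loops does little damage to the
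resistor network.

\subsection{Good and bad cubes}

From now on $d\ge3$, and $C$ denotes constants that depend only on $d$.
We may assume that $\gamma$ is large, since otherwise (\ref{metal}) holds
by the choice of $C$.

Fix $0<\eta\le1/4$. A site $x\in\Lambda$ is \emph{irregular} if
$|n_b-\gamma|>\eta\gamma$ for some bond $b$ of $\Lambda$ at $x$. It is
\emph{crowded} if it is not irregular and at least $\eta\gamma$ of the
channels from $x$ to other sites lie on loops. Irregular and crowded
sites are \emph{bad}, and all others are \emph{good}.

Represent the leads by two copies $\Lambda_\pm=\Lambda\pm Le_1$ of the
sample, all of whose sites are declared good. All functions $f$ will be
constant on $\Lambda_-$ and on $\Lambda_+$. For a region $W$ let
\[
 \|f\|_W^2=\sum\bigl(f(x)-f(x')\bigr)^2,
\]
where the sum runs over the bonds $xx'$ in $W$ that have \emph{at least
one} good endpoint. The subscript is omitted when
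$W=\Lambda_-\cup\Lambda\cup\Lambda_+$.

Loops enter a site from other sites as often as they leave it for other
sites. Hence a bond of $\Lambda$ with a good endpoint has at least
$(1-2\eta)\gamma$ open channels in each direction. A bond from $\Lambda$
to a lead has $N\ge\gamma$. Therefore
\begin{equation}\label{compare}
 \cE_O(f)\ge(1-2\eta)\,\gamma\,\|f\|^2 .
\end{equation}

Fix an integer $\ell$ so large that
\begin{equation}\label{ell}
 2d\,3^d\,\ell^{\,1-d/2}\le\tfrac12 .
\end{equation}
This is where $d\ge3$ is needed. Define $n\ge0$ by
$\ell^n\le L<\ell^{n+1}$, and split $\{1,\dots,L\}$ into $\ell^n$
intervals with lengths between $1$ and $\ell$. Products of these
intervals are the cubes of level $0$. Grouping $\ell^d$ cubes of level
$k$ in the usual way gives a cube of level $k+1$, of which they are the
\emph{children}. Thus $\Lambda$ has level $n$. The leads are subdivided
in the same manner. Two cubes of equal level are \emph{adjacent} if they
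share a face.

A cube of level $0$ is good if all its sites are good. A cube of higher
level is good if its bad children fit into a box at most three children
wide in every direction. The smallest such box is its \emph{hole}, which
may be empty. The children outside the hole form its \emph{core}, which
is connected.

For a good cube $Q$ we define an average $f_Q$. At level $0$ it is the
mean of $f$ over $Q$. At higher levels it is the mean of $f_q$ over the
children $q$ in the core.

\begin{lemma}\label{adjacent}
Let $C_0=(2\ell^d)^{1/2}$. For adjacent good cubes $Q,Q'$ of level $k$,
\[
 |f_Q-f_{Q'}|\le C_0\,2^{-k}\,\|f\|_{Q\cup Q'} .
\]
\end{lemma}

\begin{proof}
At level $0$, any two sites of $Q\cup Q'$ are joined by a path of fewer
than $2\ell^d$ bonds with good endpoints. The Cauchy--Schwarz inequality
gives the claim.

Let $Q,Q'$ have level $k+1$. We transport the uniform distribution on the
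core of $Q$ to that on the core of $Q'$. The children form $\ell^{d-1}$
rows in the direction from $Q$ to $Q'$, and at most $2\cdot3^{d-1}$ rows
meet a hole. In each of the other rows, move a mass $\ell^{-d}$ from
every child of $Q$ by $\ell$ steps. The mass left over is at most
$2\cdot3^{d-1}\ell^{1-d}$. Move it along self-avoiding paths in the union
of the two cores, which is connected.

No more than $3^d\ell^{1-d}$ passes between any two adjacent children. So
\[
 |f_Q-f_{Q'}|\le3^d\ell^{1-d}\sum_{q\sim q'}|f_q-f_{q'}|
 \le3^d\ell^{1-d}\,C_02^{-k}\sum_{q\sim q'}\|f\|_{q\cup q'},
\]
where the sums run over adjacent pairs of core children. There are at
most $2d\ell^d$ pairs, and a bond belongs to at most $2d$ of them. The
last sum is thus at most $2d\,\ell^{d/2}\|f\|_{Q\cup Q'}$, and
(\ref{ell}) completes the induction.
\end{proof}

We record a consequence. Let $W$ be a union of at most two cubes of level
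$k+1$, and let $Q\subset W$ be a good cube of that level. Suppose that
$q$ is a good cube of level $k$, joined to the core of $Q$ by a chain of
adjacent good cubes of level $k$ in $W$. Then $q$ is joined to every
member of the core by such a chain with at most $2\ell^d$ steps. Hence
\begin{equation}\label{chain}
 |f_q-f_Q|\le C\,2^{-k}\,\|f\|_W .
\end{equation}

\subsection{The surface of an obstacle}

The next lemma finds, next to any good cube that borders on a bad one,
many bad sites which are well connected to the good cube.

\begin{lemma}\label{surface}
Let $Q$ be a bad cube of level $k$, and let $Q'$ be an adjacent good
cube. Then there is a set $X\subset Q\cup Q'$ of $2^k$ bad sites such
that, for all $f$,
\begin{equation}\label{tree}
 \Bigl(\sum_{y\in X}\bigl(f(y)-f_{Q'}\bigr)^2\Bigr)^{1/2}
 \le C\,\|f\|_{Q\cup Q'} .
\end{equation}
The set $X$ can be taken from a list of at most $C^{2^k}$ sets that
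depends only on the positions of $Q$ and $Q'$.
\end{lemma}

\begin{proof}
We prove (\ref{tree}) with a constant $b_k$ and a list of length $t_k$,
by induction on $k$.

For $k=0$, follow a self-avoiding path in $Q\cup Q'$ from $Q'$ to a bad
site, and let $y$ be the first bad site on it. Every bond traversed up to
$y$ has a good endpoint. We can take $X=\{y\}$, $b_0=2C_0$ and
$t_0=\ell^d$.

Now let $Q,Q'$ have level $k+1$. Among the good children of $Q$ and $Q'$,
let $\mathcal{K}$ be the connected component containing the core of $Q'$.
Let $\partial\mathcal{K}$ be the set of children of $Q$ and $Q'$ that lie
outside $\mathcal{K}$ and are adjacent to it. All of them are bad.

We claim that $\partial\mathcal{K}$ does not fit into a box of width
three. Suppose that it did. The children outside this box form a
connected set, which meets $\mathcal{K}$ and avoids
$\partial\mathcal{K}$. They would all belong to $\mathcal{K}$. Every bad
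child of $Q$ would then lie in the box, and $Q$ would be good.

Hence there are $q_1,q_2\in\partial\mathcal{K}$ whose positions differ by
at least three in some coordinate. Choose $q_i'\in\mathcal{K}$ adjacent
to $q_i$. The regions $q_1\cup q_1'$ and $q_2\cup q_2'$ are disjoint. The
induction hypothesis gives a set $X_i$ for each pair $(q_i,q_i')$, and we
put $X=X_1\cup X_2$.

By (\ref{chain}), $|f_{q_i'}-f_{Q'}|\le C2^{-k}\|f\|_{Q\cup Q'}$.
Disjointness and the triangle inequality then give
\[
 b_{k+1}\le b_k+C\,2^{(k+1)/2}\,2^{-k},
\]
so the $b_k$ are bounded. Each pair $(q_i,q_i')$ has at most
$w=4d\ell^d$ possible positions. Thus $t_{k+1}\le(wt_k)^2$, which gives
$w^2t_k\le(w^2t_0)^{2^k}$.
\end{proof}

We now bound the probability of such a set. Fix $X\subset\Lambda$, and
let $\kappa=C/\gamma$. We claim that, with a larger constant $C$,
\begin{equation}\label{badset}
 \P\bigl(\text{all sites of $X$ are bad, and $O$ grounds $X$ with
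 constant $\kappa$}\bigr)
 \le\Bigl(\frac{C}{\eta\sqrt\gamma}\Bigr)^{|X|}.
\end{equation}
We may assume $\eta^2\gamma\ge2d$. Split $X$ into its irregular part $X'$
and its crowded part $X''$.

By Chebyshev's inequality, a site is irregular with probability at most
$2d/(\eta^2\gamma)$. These events are independent for sites of equal
parity. So a given set $X'$ is irregular with probability at most
$(2d/(\eta^2\gamma))^{|X'|/2}$.

Next fix the barriers, with no site of $X''$ irregular. There are at most
$(4d\gamma)^{|X''|}$ ways to choose, for each $y\in X''$, a channel from
$y$ to another site. If all sites of $X''$ are crowded, then at least
$(\eta\gamma)^{|X''|}$ of these choices avoid $O$. Summing
(\ref{keybound}) over the choices, we find that $X''$ is crowded and
grounded with conditional probability at most
\[
 \Bigl(\frac{4d\,(\kappa+\sqrt{2\kappa})}{\eta}\Bigr)^{|X''|}.
\]
Multiplying the two bounds and summing over the splittings proves
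(\ref{badset}).

To apply this we need a connection to the leads. Call $\Lambda$
\emph{anchored} if it is good. Call a smaller cube anchored if it belongs
to the core of an anchored cube. All cubes in the leads count as
anchored. Let $Q_k(x)$ be the cube of level $k$ containing $x$.

\begin{lemma}\label{anchor}
There is a constant $C$ such that, if $\rho=C/(\eta\sqrt\gamma)\le1/2$,
then for all $x\in\Lambda$ and $0\le k\le n$,
\[
 \P\bigl(Q_k(x)\text{ is not anchored}\bigr)\le\rho^{\,2^k}.
\]
\end{lemma}

\begin{proof}
Let $f$ vanish on the leads, and let $Q\subset\Lambda$ be an anchored
cube of level $j$. Apply (\ref{chain}) along the ancestors of $Q$, and
Lemma~\ref{adjacent} to the pair $(\Lambda,\Lambda_-)$. This gives
\begin{equation}\label{anchored}
 |f_Q|\le C\,2^{-j}\|f\| .
\end{equation}

Suppose that $Q_k(x)$ is not anchored. We show that, at some level
$j\ge k$, there is a bad cube $q$ adjacent to a good cube $q'$ with
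\begin{equation}\label{pair}
 |f_{q'}|\le C\,2^{-j}\|f\|\qquad\text{for all such $f$.}
\end{equation}
If $\Lambda$ is bad, take $j=n$ and $(q,q')=(\Lambda,\Lambda_-)$.
Otherwise there is $j\ge k$ such that $Q_{j+1}(x)$ is anchored and has a
nonempty hole. Consider the connected component of its good children that
contains the core. Some bad child $q$ is adjacent to a member $q'$ of
this component, and (\ref{pair}) follows from (\ref{chain}) and
(\ref{anchored}).

Let $X$ be the set given by Lemma~\ref{surface} for $(q,q')$. By
(\ref{tree}), (\ref{pair}) and (\ref{compare}),
\[
 \sum_{y\in X}f(y)^2\le C\bigl(1+2^{j}4^{-j}\bigr)\|f\|^2
 \le\frac C\gamma\,\cE_O(f).
\]
So $X$ consists of $2^j$ bad sites and is grounded by $O$ with constant
$C/\gamma$. For given $x$ and $j$, the pair $(q,q')$ has a bounded number
of possible positions, and so $X$ has at most $C^{2^j}$. Sum
(\ref{badset}) over these sets and over $j\ge k$.
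\end{proof}

\subsection{Large-$\gamma$ limit}

We begin with the escape probability, and take $\eta=1/4$. Given the
barriers, the link $c$ is part of a definite channel. Its tail $x$ is one
of at most two sites determined by $c$. If $Q_0(x)$ is anchored, then
(\ref{anchored}) gives $|f(x)|\le C\|f\|$ for all $f$ vanishing on the
leads. By (\ref{compare}), $O$ then grounds $\{x\}$ with constant
$C/\gamma$. Lemmas~\ref{key} and~\ref{anchor} yield
\[
 \P(c\text{ lies on a loop})\le2\rho+C\gamma^{-1/2}\le C\gamma^{-1/2}.
\]
By (\ref{mapping}), this is the second bound in (\ref{metal}).

We turn to the conductance. Suppose that $\Lambda$ is good, and let $k(x)$
be the lowest level at which $Q_k(x)$ is anchored. We smooth the function
$v$ of (\ref{kirchhoff}) by setting
\[
 \tilde v(x)=v(x)\quad\text{if }k(x)=0,\qquad
 \tilde v(x)=v_{Q_{k(x)}(x)}\quad\text{if }k(x)\ge1 .
\]
Consider the $B=L^{d-1}(L+1)$ bonds $xx'$ that are parallel to $e_1$ and
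have an endpoint in $\Lambda$. Assign to each the level
$k=\max(k(x),k(x'))$, and let $B_k$ be the number of bonds of level $k$.

A bond of level $0$ has good endpoints, at which $\tilde v=v$. For a bond
of level $k\ge1$, the cubes $Q_k(x)$ and $Q_k(x')$ are anchored, and they
are equal or adjacent. Summing (\ref{chain}) over the lower levels and
using Lemma~\ref{adjacent}, we get
\[
 |\tilde v(x)-\tilde v(x')|\le C\,\|v\|_{Q_k(x)\cup Q_k(x')} .
\]
For fixed $k$, any given bond lies in at most $C\ell^{dk}$ of these
regions, counted with multiplicity.

Along each of the $L^{d-1}$ rows, $\tilde v$ changes from $1$ to $0$.
Applying the Cauchy--Schwarz inequality at each level, we obtain
\begin{equation}\label{rows}
 L^{d-1}\le\sum_{xx'}|\tilde v(x)-\tilde v(x')|\le\sqrt B\,(1+Y)\,\|v\|,
 \qquad Y=C\sum_{k\ge1}\bigl(\ell^{dk}B_k/B\bigr)^{1/2}.
\end{equation}
Put $B_k=0$ when $\Lambda$ is bad. By Lemma~\ref{anchor}, $\Lambda$ is bad
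with probability at most $\rho$, and $\E B_k\le2B\rho^{\,2^{k-1}}$. It
follows that $\E Y\le C\sqrt\rho$.

Now combine (\ref{kirchhoff}), (\ref{compare}) and (\ref{rows}), and use
$(1+Y)^{-2}\ge1-2Y$. The result is
\[
 \langle g\rangle\ge(1-2\eta)\bigl(1-C\sqrt\rho\,\bigr)\,
 \frac{2\gamma L^{d-1}}{L+1}.
\]
The choice $\eta=\gamma^{-1/6}$ gives $\rho=C\gamma^{-1/3}$, and hence the
first bound in (\ref{metal}). This proves the Theorem.

\section{Summary and Outlook}
\label{sec:summary}

We have shown that at zero energy, in $d\ge3$ and for large enough $N$,
the network of type $C$ dots has both a metallic and an insulating phase.
The main new ingredient is the inequality (\ref{keybound}), which holds on
every balanced graph. The lattice enters only in finding, on the surface
of an obstacle, a set of sites to which the inequality applies.

The proof gives two further statements. First, in the classical model on
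$\mathbb{Z}^d$, $d\ge3$, a given link lies on an infinite trail with
probability at least $1-C\gamma^{-1/2}$. Indeed, a loop through the link
is also a loop in every sufficiently large cube centered near it. Second,
the Theorem remains true when each dot is replaced by a single layer of
the kind built in Sec.~\ref{sec:trails}, because (\ref{mapping}) holds for
that network too. So there are periodic three-dimensional networks of
exactly the type considered in \cite{bcc}, with fixed $2\times2$ nodes and
$\Sp(2)$ disorder on the links, that are metallic.

Several questions are left open. We have not shown that the two phases
meet at a single value of $\tau$, and we have no information on critical
behavior. The bound on $g$ concerns its mean, and a matching upper bound
is missing. Nonzero energies are not treated. It would also be of
interest to adapt the method to the Manhattan and diamond lattices, where
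the nodes are small and a site is not the right unit on which to define
crowding.

\section{Appendix}

We prove Lemmas~\ref{markov} and~\ref{key}.

\begin{proof}[Proof of Lemma~\ref{markov}]
Encode a wiring by a matrix $\sigma$ indexed by the channels. Its entry
$\sigma(c,c')$ is $1$ if $c'$ follows $c$ at a non-root vertex, and $0$
otherwise. An open trail gives a nilpotent block of $\sigma$, and a loop
gives a block with eigenvalue $1$. Hence $\Det(1-\sigma)$ equals $1$ if
there is no loop, and $0$ otherwise.

Let $b$ be a channel entering the root, and let $J$ be the matrix whose
only nonzero entry is $J(b,a)=1$. Adding $J$ to $\sigma$ connects $b$ to
$a$. So $\Det(1-\sigma-J)$ is the indicator of the event that there is no
loop and the trail from $a$ does not end with $b$.

Now average over \emph{all} wirings. The matrix $P=\E\sigma$ is the
transition matrix of the Markov chain. We claim that, for every fixed
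matrix $F$,
\begin{equation}\label{det}
 \E\,\Det(F-\sigma)=\Det(F-P).
\end{equation}
The matrix $\sigma$ consists of independent blocks, one for each non-root
vertex, and each block is a uniform permutation matrix. As a function of
one block, the determinant is a linear combination of the minors of that
block. A minor of order at least two has mean zero, since exchanging two
of its rows preserves the law of the block. The same minor vanishes for
the averaged block, which has rank one. Minors of order zero and one are
affine in the block. We may therefore replace the blocks by their
averages one at a time, which proves (\ref{det}).

Taking $F=1$ shows that $\Det(1-P)$ is the probability of having no loop.
By assumption this is positive. Taking $F=1-J$ and dividing, we find
\[
 \P(\text{the trail from $a$ does not end with $b$}\mid\text{no loop})
 =\frac{\Det(1-P-J)}{\Det(1-P)}=1-(1-P)^{-1}(a,b).
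\]
Since $(1-P)^{-1}(a,b)$ is the probability that the chain started along
$a$ ends with $b$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{key}]
Put $\delta=\kappa+\sqrt{2\kappa}$. All grounding below is with constant
$\kappa$.

Condition on the loops that contain no channel of $A$, and delete them.
What remains is a balanced graph $H$ containing $A$. Its wiring is uniform
among the wirings in which every loop meets $A$. Denote this law by
$\P_{H,A}$. It suffices to prove
\begin{equation}\label{induct}
 \P_{H,A}\bigl(A\cap O=\emptyset,\ O\text{ grounds }X\bigr)
 \le\delta^{|A|}
\end{equation}
whenever $\P_{H,A}$ is defined, where the channels of $A$ have distinct
non-root tails and $X$ is the set of these tails. We use induction on
$|A|$. The case $A=\emptyset$ is trivial.

Since $O\subset H$, the event is empty unless $H$ grounds $X$. Assume that
it does. Then every $y\in X$ is connected to the root in $H$, for
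otherwise the indicator function of its component would violate
(\ref{ground}). Every channel of $H$ lies on an open trail or on a loop
through $X$, so every channel is connected to the root. As $H$ is
balanced, its Markov chain reaches the root from every channel.

The first step is to find a channel of $A$ from which the chain is
unlikely to come back to $A$. Let $f(x)$ be the expected number of
passages through $A$ by the chain started at $x$. Put $f=0$ at the root
and at vertices without channels. At every non-root vertex,
\[
 \sum_{c\in H,\ c^-=x}\bigl(f(x)-f(c^+)\bigr)=1_X(x).
\]
Multiplying by $f(x)$, summing, and using that $H$ is balanced, we get
$\cE_H(f)=\sum_{y\in X}f(y)$. By the Cauchy--Schwarz inequality and
(\ref{ground}),
\[
 \cE_H(f)^2\le|A|\sum_{y\in X}f(y)^2\le\kappa\,|A|\,\cE_H(f),
 \qquad\text{so}\qquad\cE_H(f)\le\kappa|A| .
\]
Consequently
\[
 \sum_{a\in A}f(a^+)\le\sum_{y\in X}f(y)+\sum_{a\in A}|f(a^+)-f(a^-)|
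 \le\cE_H(f)+\sqrt{2|A|\,\cE_H(f)}\le\delta\,|A| .
\]
Fix $a\in A$ with $f(a^+)\le\delta$. This choice depends only on $H$ and
$A$. After traversing $a$, the chain meets $A$ again before it stops with
probability at most $\delta$.

The second step transfers this bound to the trail through $a$. Cut every
channel $c\in A$ into a channel from $c^-$ to the root and a channel from
the root to $c^+$. Under this operation, $\P_{H,A}$ becomes the uniform
law on wirings without loops. By Lemma~\ref{markov}, the trail continuing
$a$ meets a channel $a'\in A$ before it ends at the root with probability
at most $\delta$. This must happen if $a\notin O$.

The third step removes one channel from $A$. Condition on the piece of
trail from $a$ to the first such channel $a'$.
\begin{itemize}
\item If $a'=a$, the piece is a loop. Delete it from $H$, and remove $a$
from $A$.
\item If $a'\ne a$, replace the whole piece, including $a$ and $a'$, by a
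single channel from the tail of $a$ to the head of $a'$. In $A$, let this
channel replace both $a$ and $a'$.
\end{itemize}
In both cases we obtain a balanced graph $H'$ and a set $A'$ of $|A|-1$
channels. Their tails are distinct and form a subset $X'$ of $X$. The
conditional law of the remaining wiring is $\P_{H',A'}$.

On the event in (\ref{induct}), the piece belongs to a loop, so the
operation does not change $O$. Thus $A'\cap O=\emptyset$, and $O$ grounds
$X'$. By the induction hypothesis this has conditional probability at
most $\delta^{|A|-1}$. Together with the factor $\delta$ from the second
step, this proves (\ref{induct}).
\end{proof}

\begin{thebibliography}{99}
\bibitem{cc} J.~T.~Chalker and P.~D.~Coddington, J.\ Phys.\ C {\bf 21},
2665 (1988).
\bibitem{z} M.~R.~Zirnbauer, \emph{Supersymmetry for systems with unitary
disorder: circular ensembles}, J.\ Phys.\ A {\bf 29}, 7113 (1996).
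\bibitem{az} A.~Altland and M.~R.~Zirnbauer, Phys.\ Rev.\ B {\bf 55},
1142 (1997).
\bibitem{sfbn} T.~Senthil, M.~P.~A.~Fisher, L.~Balents and C.~Nayak,
Phys.\ Rev.\ Lett.\ {\bf 81}, 4704 (1998).
\bibitem{glr} I.~A.~Gruzberg, A.~W.~W.~Ludwig and N.~Read, Phys.\ Rev.\
Lett.\ {\bf 82}, 4524 (1999).
\bibitem{bcc} E.~J.~Beamond, J.~Cardy and J.~T.~Chalker, \emph{Quantum and
classical localisation, the spin quantum Hall effect and
generalisations}, Phys.\ Rev.\ B {\bf 65}, 214301 (2002),
cond-mat/0201080.
\bibitem{cardy} J.~Cardy, \emph{Network models in class C on arbitrary
graphs}, Commun.\ Math.\ Phys.\ {\bf 258}, 87 (2005), math-ph/0406044.
\bibitem{osc} M.~Ortu\~no, A.~M.~Somoza and J.~T.~Chalker, Phys.\ Rev.\
Lett.\ {\bf 102}, 070603 (2009).
\bibitem{review} J.~Cardy, \emph{Quantum network models and classical
localization problems}, arXiv:1004.3198.
\bibitem{zhou} Z.~Zhou, \emph{Classical localization problem: a survey},
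arXiv:2511.18216.
\bibitem{es} D.~Elboim and A.~Sly, \emph{Infinite cycles in the
interchange process in five dimensions}, arXiv:2211.17023.
\bibitem{egh} D.~Elboim, A.~Gloria and F.~Hern\'andez, \emph{Diffusivity
of the Lorentz mirror model in high dimensions}, preprint (2025).
\bibitem{dsz} M.~Disertori, T.~Spencer and M.~R.~Zirnbauer, Commun.\
Math.\ Phys.\ {\bf 300}, 435 (2010).
\bibitem{and1} \emph{Delocalization and bulk universality for
finite-volume Anderson models at weak disorder}, arXiv:2612.36895.
\bibitem{and2} \emph{Quantum diffusion at fixed weak disorder in the
three-dimensional Anderson model}, arXiv:2612.44282.
\bibitem{sznitman} A.-S.~Sznitman, Invent.\ Math.\ {\bf 187}, 645 (2012).
\bibitem{ah} O.~Angel and A.~E.~Holroyd, \emph{Perfect shuffling by lazy
swaps}, Electron.\ Commun.\ Probab.\ {\bf 23} (2018).
\bibitem{ki} Y.~Kawada and K.~It\^o, Proc.\ Phys.-Math.\ Soc.\ Japan
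{\bf 22}, 977 (1940).
\bibitem{best} T.~van Aardenne-Ehrenfest and N.~G.~de Bruijn, Simon
Stevin {\bf 28}, 203 (1951).
\end{thebibliography}

\end{document}
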